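# A short convergence proof for optimization from noisy pairwise comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who sees only which of two noisy costs is smaller can still descend along random directions. Wang, Wang and Johansson (2025) give the bound $\tilde{\mathcal O}(T^{-1/2}+\sigma+\sigma_f)$ on the average gradient norm of such a method, where $\sigma$ and $\sigma_f$ are the noise levels of the gradients and of the function values. We derive this bound from one pathwise inequality and one finite-difference estimate. The argument uses no sample gradients or Hessians, and it sharpens the underlying explicit bound by removing $\sigma$. An exactly solvable example shows that the hidden constant must depend on the noise levels, so the rate does not extend to zero noise when the smoothing parameter is fixed.

## 1. Introduction

When decisions are judged by people, the only available measurement is often a choice between two alternatives. Such a choice says nothing about the size of the difference, and it may change when the question is repeated. Preference-based optimization asks how much progress this feedback permits.

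Several guarantees are known for smooth nonconvex costs. With exact comparisons, Bergou et al. (2020) analyze a method that keeps the best of three points on a random line, and Tang et al. (2024) obtain the rate $\mathcal O(\sqrt{d/T})$ from rankings. Boucherouite et al. (2024) extend the three-point method to noisy evaluations. Chayti et al. (2025) treat a two-point variant, assuming only a smooth mean cost and bounded variance of the values. These two noisy methods move to one of the points just compared, so the step length is tied to the perturbation radius. In contrast, Wang et al. (2025) keep the radius fixed while the step length tends to zero. Their proof, the only one we know for this algorithm, expands the *sample* cost to second order inside the sign. It then splits the expected descent into three terms, and estimates the gradient noise, the sample gradient norm, the Hessian term and the value noise separately.

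This paper replaces that decomposition by a single question: how far is the compared difference quotient from the directional derivative of the *mean* cost? The tools are known. That a sign can be wrong only when the error is at least as large as the signal is the key step in the analysis of signSGD by Bernstein et al. (2018). The error estimate for a noisy forward difference is classical; see Moré and Wild (2012) and Chen and Wild (2015). The analysis closest to ours is that of Chayti et al. (2025), which also works with the mean cost alone. Our contribution is to show that these ideas prove the theorem of Wang et al. (2025) in a few lines, with a better bound, and to determine how its hidden constant must be read.

Section 2 fixes the setting, and Section 3 recalls the algorithm and contains the whole proof. Section 4 gives the example, on which the proof does not depend. Section 5 concludes.

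**Notations:** We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sgn}(0)=1$. The symbol $\mathcal O$ suppresses factors independent of the horizon $T$, and $\tilde{\mathcal O}$ also suppresses powers of $\log T$. For $u$ uniform on the unit sphere of $\mathbb R^d$, let $c_d>0$ be the mean absolute value of its first coordinate. By rotation invariance,
$$
\mathbb E|\langle v,u\rangle|=c_d\|v\|\qquad\text{for all }v\in\mathbb R^d. \tag{1}
$$

## 2. Problem statement

Let $f(x,\xi)$ be the cost of a decision $x\in\mathbb R^d$ under a random sample $\xi\sim\mathcal D$. The task is to minimize
$$
F(x)=\mathbb E_\xi[f(x,\xi)],
$$
whose infimum $F^*$ is taken to be finite. Wang et al. (2025) leave this finiteness implicit, and Section 4 shows that it is needed. A query at two points $x,x'$ returns only $\operatorname{sgn}\big(f(x,\xi)-f(x',\zeta)\big)$, with $\xi,\zeta\sim\mathcal D$. We keep their assumptions.

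**Assumption 1.** For every $\xi$, the function $f(\cdot,\xi)$ is twice continuously differentiable, and $\|\nabla^2f(x,\xi)\|\le L$ for all $x$.

**Assumption 2.** There are constants $\sigma,\sigma_f>0$ such that, for all $x$,
$$
\mathbb E_\xi\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2,\qquad \operatorname{Var}_\xi f(x,\xi)\le\sigma_f^2 .
$$

The proof uses only two standard consequences. For all $x,v\in\mathbb R^d$,
$$
|F(x+v)-F(x)-\langle\nabla F(x),v\rangle|\le\tfrac L2\|v\|^2, \tag{2}
$$
$$
\mathbb E_\xi|f(x,\xi)-F(x)|\le\sigma_f. \tag{3}
$$
Here (2) is Taylor's inequality averaged over $\xi$, and (3) follows from the Cauchy–Schwarz inequality.

## 3. Main results

We first recall the method and then bound its average gradient norm.

### 3.1 Algorithm

**Algorithm 1** (Wang et al., 2025). Fix an initial point $x_0$, a horizon $T$, a smoothing parameter $\delta>0$ and a step size $\eta>0$. For $t=0,\dots,T$:

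1. Draw $u_t$ uniformly from the unit sphere.
2. Observe $s_t=\operatorname{sgn}\big(f(x_t+\delta u_t,\xi_t)-f(x_t,\zeta_t)\big)$.
3. Set $g_t=\frac d\delta s_tu_t$ and $x_{t+1}=x_t-\eta g_t$.

The direction $u_t$ and the pair $(\xi_t,\zeta_t)$ are independent of each other and of the past. The factor $d/\delta$ is misprinted as $d/u_t$ in the original definition of $g_t$; we use the value that appears in the original proof.

Every step has length $h=\eta d/\delta$, that is, $x_{t+1}=x_t-hs_tu_t$. In particular, each iterate is bounded, so all expectations below are finite.

### 3.2 Convergence analysis

Write $G_t=\mathbb E\|\nabla F(x_t)\|$ and $\Delta=\mathbb E[F(x_1)-F(x_{T+1})]$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $\eta,\delta>0$ and $T\ge1$, Algorithm 1 satisfies*
$$
\frac{c_d}{T}\sum_{t=1}^TG_t\le\frac{\delta\Delta}{\eta dT}+\frac{L\eta d}{2\delta}+L\delta+\frac{4\sigma_f}{\delta}. \tag{4}
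$$
*In particular, if $\eta=T^{-1/2}$ and $\delta$ is any positive constant, then*
$$
\frac1T\sum_{t=1}^TG_t=\mathcal O\big(T^{-1/2}+\sigma+\sigma_f\big). \tag{5}
$$

*Proof.* Consider the true slope and the noisy slope along $u_t$:
$$
a_t=\langle\nabla F(x_t),u_t\rangle,\qquad b_t=\frac{f(x_t+\delta u_t,\xi_t)-f(x_t,\zeta_t)}{\delta}.
$$
By (3), replacing both values of $f$ by those of $F$ changes $b_t$ by at most $2\sigma_f/\delta$ in mean absolute value. By (2), the resulting quotient is within $L\delta/2$ of $a_t$. Hence
$$
\mathbb E|b_t-a_t|\le\frac{L\delta}{2}+\frac{2\sigma_f}{\delta}. \tag{6}
$$

Since $s_t=\operatorname{sgn}(b_t)$, we have $s_ta_t=|a_t|$ unless $0$ lies between $a_t$ and $b_t$, in which case $|a_t|\le|b_t-a_t|$. In both cases,
$$
|a_t|-2|b_t-a_t|\;\le\;s_ta_t\;\le\;\frac{F(x_t)-F(x_{t+1})}{h}+\frac{Lh}{2}, \tag{7}
$$
where the second inequality is (2) with $v=-hs_tu_t$.

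Take expectations in (7), using (6) and the identity $\mathbb E|a_t|=c_dG_t$ from (1). Averaging over $t=1,\dots,T$ telescopes the values of $F$ and gives (4).

Finally, if $\eta=T^{-1/2}$, then $\|x_1-x_0\|\le d/\delta$, so $\Delta\le\Delta_0:=\max_{\|x-x_0\|\le d/\delta}F(x)-F^*$. The right-hand side of (4) is then at most
$$
\Big(\frac{\delta\Delta_0}{d}+\frac{Ld}{2\delta}\Big)T^{-1/2}+\Big(\frac4\delta+\frac{L\delta}{\sigma+\sigma_f}\Big)(\sigma+\sigma_f). \tag{8}
$$
Neither coefficient depends on $T$, which proves (5). $\square$

For comparison, the original proof ends with the following bound, once its final index is corrected from $T$ to $T+1$:
$$
\frac{c_d}{T}\sum_{t=1}^TG_t\le\frac{\delta\Delta}{\eta dT}+\frac{L\eta d}{\delta}+L\delta+\frac{4\sigma_f}{\delta}+\sigma .
$$
Inequality (4) implies this term by term, for every choice of parameters. Since (4) rests on (2) and (3) alone, it also holds for discontinuous sample costs and for $\sigma_f=0$.

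The original paper states Assumption 2 on an unspecified set $\mathcal X$. We have taken $\mathcal X=\mathbb R^d$, because the algorithm has no projection. If the assumption is granted only at the iterates, apply Taylor's inequality to $f(\cdot,\xi_t)$ instead of $F$ when deriving (6). This adds $\mathbb E|\langle\nabla f(x_t,\xi_t)-\nabla F(x_t),u_t\rangle|\le\sigma$ to the right-hand side of (6), and (5) follows as before.

Both explicit bounds contain the term $L\delta$. The original proof absorbs it into the $\tilde{\mathcal O}$ without comment, and (8) shows the price: the hidden constant contains $L\delta/(\sigma+\sigma_f)$. The next section shows that no proof can avoid this dependence.

## 4. An exactly solvable example

Near a minimizer, the perturbed point loses every comparison, and the algorithm performs a random walk. A related error floor for forward differences with numerical feedback is noted by Song et al. (2026).

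**Proposition 2.** *Let $d=1$, $f(x,\xi)=Lx^2/2$ with $L>0$, $x_0=0$ and $\eta=T^{-1/2}$. For every fixed $\delta>0$, with $\kappa=2\pi^2/\delta^4$,*
$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^TG_t\ge\frac{L\delta}{2\pi}\Big(1-\frac{1-e^{-\kappa}}{\kappa}\Big)>0 .
$$
*For $\delta\le1$, this lower bound exceeds $L\delta/7$.*

*Proof.* Here $u_t=\pm1$ and $s_t=\operatorname{sgn}(x_tu_t+\delta/2)$. The increment is therefore $-hu_t$ when $|x_t|\le\delta/2$, and $-h\operatorname{sgn}(x_t)$ otherwise. Let $m$ be the least integer with $mh>\delta/2$. Then $k_t=x_t/h$ is the simple random walk on $\{-m,\dots,m\}$, reflected at the ends.

We use the standard cosine eigenfunction of this walk. With $\theta=\pi/m$,
$$
\mathbb E[\cos(\theta k_{t+1})\mid k_t]=\cos\theta\,\cos(\theta k_t).
$$
This follows from the addition formula at interior points, and from $\cos(\pi-\theta)=-\cos\theta$ at the ends. Hence $\mathbb E\cos(\theta k_t)=\cos^t\theta$. Since $|z|\ge1-\cos z$,
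$$
G_t=\frac{Lmh}{\pi}\,\mathbb E|\theta k_t|\ge\frac{L\delta}{2\pi}\big(1-\cos^t\theta\big).
$$
As $T\to\infty$, we have $m\sim\delta^2\sqrt T/2$, so $T(1-\cos\theta)\to\kappa$. Summing the geometric series gives $\frac1T\sum_{t=1}^T\cos^t\theta\to(1-e^{-\kappa})/\kappa$, which proves the first claim. The second follows from $\kappa\ge2\pi^2$. $\square$

This cost satisfies Assumption 2 for all $\sigma,\sigma_f>0$. For $\delta\le1$, the constant in (5) must therefore be at least $L\delta/\big(7(\sigma+\sigma_f)\big)$, which matches the corresponding term of (8) up to the factor $7$.

In particular, the remark following the theorem of Wang et al. (2025), that setting $\sigma=\sigma_f=0$ yields the rate $\tilde{\mathcal O}(T^{-1/2})$, is false for constant $\delta$. That rate does follow from (4) if the radius shrinks, as in Tang et al. (2024). For $\sigma_f=0$, $\delta=T^{-1/2}$ and $\eta=1/(dT)$, the right-hand side of (4) equals $(\Delta+3L/2)T^{-1/2}$, and $\Delta$ is bounded above because $h\le1$.

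The condition $F^*>-\infty$ cannot be dropped from (5) either. For $d=1$, $f(x,\xi)=-x^2/2$ and $x_0=\delta$, the iterates are $x_t=\delta+th$. With $\eta=T^{-1/2}$, the average of $G_t$ then exceeds $\sqrt T/(2\delta)$.

## 5. Conclusions

The convergence theorem for descent with noisy pairwise comparisons follows from two facts. The noisy slope is close on average to the true slope, and following its sign loses at most twice their difference. Working with the mean cost throughout removes the gradient variance from both the proof and the explicit bound. The remaining term proportional to the smoothing parameter is a property of the algorithm, and it is present even without noise.
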